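# Approximation limits for robust shift scheduling with correlated staffing levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the two-stage robust shift scheduling model of Mattia, Rossi, Servilio and Smriglio, where shifts are arbitrary intervals and consecutive deviations of the staffing levels are correlated. Its Benders relaxation is solvable in pseudo-polynomial time. We show how far this tractability extends to integer schedules. With correlation alone, the best approximation ratio attainable in polynomial time is exactly 2. When at most Γ periods may deviate, it lies between ⌈Γ/2⌉ and Γ+1 for every fixed Γ ≥ 3. The lower bounds assume P ≠ NP. They hold for polynomially bounded data, with a ratio of understaffing to overstaffing prices that grows with the instance. For correlation alone and time-independent prices with a given ratio of at least one, we also determine the exact worst-case integrality gap of the relaxation. At the prices of the original case study it is 25/16.

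*Keywords:* Shift scheduling; Two-stage robust optimization; Hardness of approximation; Integrality gap

## 1. Introduction

A call center commits to its work shifts before it knows how many agents each period will require. In a flexible center the mismatch is repaired during the day, at a price, by transferring agents between front and back office. Forecast errors in neighboring periods tend to be close to each other, and a plan that disregards this pays for protection it does not need. It is therefore natural to ask how much of the saving offered by correlation an efficient algorithm can be guaranteed to collect.

Without uncertainty, scheduling shifts with no breaks is a network flow problem [13]. Two-stage problems with uncertain right-hand sides, on the other hand, are strongly NP-hard in general, even with continuous variables [11]. Mattia et al. [10] showed that robust shift scheduling is better behaved. They consider a set $U_\Gamma$ limiting the number of deviating periods, a set $U_\Delta$ limiting the difference of consecutive deviations, and their intersection $U_{\Gamma\Delta}$. For all three, Benders cuts can be separated and the LP relaxation solved in at most pseudo-polynomial time. On their real instances the root gap stays below 1%. Sets with bounded differences have since been studied on general graphs in [7], mainly for single-stage linear constraints. We know of no published approximation guarantee or inapproximability ratio for the integer model of [10] under correlation.

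We give nearly matching bounds of both kinds. Call an instance *stationary* if its prices and its bound on consecutive differences do not depend on time, as in the experiments of [10].

- For $U_\Delta$, ratio 2 is attainable and every smaller constant ratio is NP-hard, even on stationary instances.
- For $U_{\Gamma\Delta}$, ratio $\Gamma+1$ is attainable and every constant ratio below $\lceil\Gamma/2\rceil$ is NP-hard, for each fixed $\Gamma\ge3$. On stationary instances we obtain a lower bound of order $\sqrt\Gamma$.
- For $U_\Delta$ with time-independent prices, where understaffing costs $\rho\ge1$ times as much as overstaffing, the worst-case integrality gap is $1+(\rho+1)^2/(8\rho)$ if $\rho\le3$ and $2-1/\rho$ otherwise.

The ratio 2 is obtained by replacing $U_\Delta$ with the smallest box containing it. Thus, in the worst case, no efficient algorithm improves on discarding the correlation after a bound-tightening step. Our hard instances have polynomially bounded data, so separation is already polynomial on them and faster separation cannot help. They do use a growing price ratio and specially chosen shifts.

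The reductions pass through a problem on colored paths. Its gap is amplified by recursive composition, a technique used in [8,9] and in [4], which also applies Label Cover to several labelings at once. Collecting many colors on a path is known to admit no constant-factor approximation unless P = NP [6]; see [5] for submodular objectives. We need a version with additional structure, because a shift instance cannot represent an arbitrary network faithfully. Correlated periods are neighbors in time, and cheap overstaffing lets agents move between them in ways that no path allows. The main step is to identify colorings for which these moves are useless, and to prove hardness for them.

Section 2 states the model and Section 3 gives the upper bounds. Section 4 treats colored paths, which Section 5 turns into shifts. The lower bounds are proved in Section 6 and the integrality gap is computed in Section 7. Section 8 concludes.

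## 2. The robust model

Let $T=\{1,\dots,m\}$ be the horizon. Each shift $j\in J$ is an interval of $T$ with cost $c_j\ge0$, and $\mathbf A$ is the period–shift incidence matrix. A *schedule* is a vector $\mathbf x\in\mathbb Z_+^J$, and $\mathbf s=\mathbf{Ax}$ is its staffing. Period $t$ requires $\tilde b_t+\delta_t$ agents, where $\tilde b_t$ is the nominal level. With prices $w^u_t,w^o_t>0$ for understaffing and overstaffing, the reallocation cost is

$$R(\mathbf x,\boldsymbol\delta)=\sum_{t\in T}f_t(\tilde b_t+\delta_t-s_t),\qquad f_t(r)=\max\{w_t^ur,\,-w_t^or\}.$$

All data are nonnegative integers and $\Gamma\ge1$. In terms of deviations, the uncertainty sets of [10] are

$$\begin{aligned}
U_\Gamma&=\{\boldsymbol\delta\in\mathbb Z^m:\ |\delta_t|\le D_t\ \forall t,\ \ |\{t:\delta_t\ne0\}|\le\Gamma\},\\
U_\Delta&=\{\boldsymbol\delta\in\mathbb Z^m:\ |\delta_t|\le D_t\ \forall t,\ \ |\delta_t-\delta_{t-1}|\le\Delta(t)\ \forall t>1\},
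\end{aligned}$$

and $U_{\Gamma\Delta}=U_\Gamma\cap U_\Delta$. For a given set $U$, let

$$Z(\mathbf x)=\mathbf{cx}+\max_{\boldsymbol\delta\in U}R(\mathbf x,\boldsymbol\delta).$$

We denote by OPT the minimum of $Z$ over schedules and by LP its minimum over $\mathbb R_+^J$. The latter is the value of the relaxed Benders formulation of [10] with all cuts present.

We will use the following standard consequence of the interval structure.

**Property 1.** *Let each $g_t\ge0$ be the maximum of a constant number of affine functions. Then $\mathbf{cx}+\sum_tg_t(s_t)$ can be minimized over schedules in polynomial time, also under integer bounds on the $s_t$.*

**Proof.** Replace $g_t$ by its linear interpolation at the integers. This function is convex, with integer breakpoints and a constant number of pieces. One variable per piece gives a linear program with integer bounds and right-hand sides. Its matrix is $\mathbf A$ with signed unit columns appended, which is totally unimodular. □

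## 3. Separable approximations

Let $d_t=\max\{\delta_t:\boldsymbol\delta\in U\}$. For $r\le t$ put $\operatorname{dist}(r,t)=\operatorname{dist}(t,r)=\sum_{i=r+1}^t\Delta(i)$.

For $U_\Delta$ we have

$$d_t=\min_{r\in T}\{D_r+\operatorname{dist}(r,t)\},\qquad \pm\mathbf d\in U_\Delta. \tag{1}$$

Indeed, the minimum bounds every feasible $\delta_t$, and the vector of these minima is feasible by the triangle inequality. This is the bound tightening of [7].

For $U_{\Gamma\Delta}$ and an integer $k\ge0$, consider the vector with entries $\max\{0,k-\operatorname{dist}(r,t)\}$, $r\in T$. It satisfies the difference constraints, and every feasible $\boldsymbol\delta$ with $\delta_t\ge k$ dominates it on its support. Hence $d_t\ge k$ if and only if this vector is feasible, and $d_t$ can be found by bisection.

Since $U=-U$, the largest cost that period $t$ can incur with staffing $s$ is

$$h_t(s)=\max\{w_t^u(\tilde b_t+d_t-s),\ w_t^o(s-\tilde b_t+d_t)\}.$$

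The first part of the next theorem is a symmetry argument in the spirit of [2].

**Theorem 2.** *The robust problem can be approximated in polynomial time within a factor 2 for $U_\Delta$, and within a factor $\Gamma+1$ for $U_{\Gamma\Delta}$.*

**Proof.** For $U_\Delta$, (1) gives

$$Z(\mathbf x)\le\mathbf{cx}+\sum_th_t(s_t)\le\mathbf{cx}+R(\mathbf x,\mathbf d)+R(\mathbf x,-\mathbf d)\le2Z(\mathbf x).$$

It suffices to minimize the second expression by Property 1.

For $U_{\Gamma\Delta}$, let $\bar Z(\mathbf x)=\max\{\mathbf{cx}+R(\mathbf x,\mathbf 0),\ \max_th_t(s_t)\}$. At most $\Gamma$ periods deviate, so $\bar Z\le Z\le(\Gamma+1)\bar Z$. For an integer $\lambda$, the conditions $h_t(s_t)\le\lambda$ amount to integer bounds on $s_t$. Property 1 therefore decides whether some schedule has $\bar Z\le\lambda$, and bisection minimizes $\bar Z$. □

For comparison, the threshold argument of [3] shows that, for $U_\Gamma$ and any schedule $\mathbf x$,

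$$Z(\mathbf x)=\min_\theta\Big\{\Gamma\theta+\mathbf{cx}+\sum_t\max\{f_t(\tilde b_t-s_t),\,h_t(s_t)-\theta\}\Big\},$$

where $\theta$ ranges over the integers from 0 to $\max_tD_t(w_t^u+w_t^o)$. By Property 1, the uncorrelated problem with polynomially bounded data is solvable exactly in polynomial time. The lower bounds below are thus caused by correlation.

## 4. Colored paths

**Definition 3.** A *network* is a two-terminal series–parallel digraph with colored arcs, given with its construction from single arcs by series and parallel compositions. The graphs arising in the construction are its *parts*. The network is *serial* if the two parts joined in a parallel composition never share a color.

We order the arcs so that, in every composition, those of the first part precede those of the second. In a series composition the first part is the one containing the source. A *path* of a network or of a part runs from its source to its sink.

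### 4.1. The basic network

A Label Cover instance consists of a bipartite graph $(V_1,V_2,E)$ without isolated vertices and of maps $\pi_e:\mathbb Z_q\to\mathbb Z_q$, $e\in E$. A labeling $\lambda:V_1\cup V_2\to\mathbb Z_q$ *satisfies* $e=uv$, with $u\in V_1$, if $\pi_e(\lambda(u))=\lambda(v)$.

**Theorem 4.** [1,12] *For every $\sigma>0$ there is $q\ge2$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most $\sigma|E|$ edges.*

We call these the yes case and the no case. For $u\in V_1$, $v\in V_2$ and $\alpha\in\mathbb Z_q$, let

$$F(u,\alpha)=\bigcup_{e\ni u}\{(e,*),(e,\pi_e(\alpha))\},\qquad F(v,\alpha)=\{(e,\beta):e\ni v,\ \beta\in\mathbb Z_q\setminus\{\alpha\}\}.$$

**Definition 5.** The *basic network* $G$ has color set $C=\mathbb Z_q\times E\times(\mathbb Z_q\cup\{*\})$. For $v\in V_1\cup V_2$ and $i,\alpha\in\mathbb Z_q$, the *branch* $(v,i,\alpha)$ is a chain with one arc of each color in $\{i+\alpha\}\times F(v,\alpha)$. For each pair $(v,i)$, the $q$ branches are composed in parallel. The resulting graphs are then composed in series.

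Parallel branches differ in the first coordinate of their colors, so $G$ is serial. Every path has $q\,(2|E|+(q-1)|E|)=|C|$ arcs.

**Property 6.** *Let $K\ge1$ be an integer, $\sigma=1/(2K)$ and $\eta=1/(2q+2)$. In the yes case, some path of $G$ contains each color once. In the no case, for any $k$ paths with $1\le k\le K$, repetitions allowed, at least $\eta|C|$ colors have a total number of occurrences different from $k$.*

**Proof.** In the yes case, take a satisfying labeling $\lambda$ and use all branches $(v,i,\lambda(v))$. The sets $F(v,\lambda(v))$ partition $E\times(\mathbb Z_q\cup\{*\})$, and each appears once with every first coordinate.

In the no case, fix $r\in\mathbb Z_q$. Let $\mu_v$ be the multiset containing $\alpha$ once for each of the $k$ paths that uses branch $(v,r-\alpha,\alpha)$. Call $e=uv$ *exact* if all $q+1$ colors $(r,e,\cdot)$ occur $k$ times. For an exact edge, color $(r,e,*)$ gives $|\mu_u|=k$. The other colors give

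$$\mu_u(\pi_e^{-1}(\beta))+|\mu_v|-\mu_v(\beta)=k,\qquad\beta\in\mathbb Z_q .$$

Summing over $\beta$ yields $|\mu_v|=k$. Therefore $\pi_e$ maps the multiset $\mu_u$ onto $\mu_v$.

Label each vertex $v$ independently by a random member of $\mu_v$, or arbitrarily if $\mu_v$ is empty. Each exact edge is satisfied with probability at least $1/k$. Hence at most $k\sigma|E|\le|E|/2$ edges are exact. As this holds for every $r$, at least $q|E|/2=\eta|C|$ colors do not occur $k$ times. □

### 4.2. Amplification

**Theorem 7.** *Fix $\varepsilon>0$. For serial networks with $N$ colors in which every path has exactly $N$ arcs, it is NP-hard to distinguish the following cases:*

- *(yes) some path contains each color once;*
- *(no) every path contains at most $\varepsilon N$ distinct colors.*

**Proof.** Let $K=\lceil2/\varepsilon\rceil$ and take $G$ and $\eta$ from Property 6. Define the constants

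$$\kappa=\eta\,\frac{(\sqrt{K+1}-\sqrt K)^2}{2\sqrt K},\qquad I=\Big\lceil\frac2{\kappa\varepsilon}\Big\rceil .$$

Let $G^0$ be one arc, colored by the empty word. Obtain $G^{i+1}$ from $G^i$ by replacing each arc with a copy of $G$ and prefixing the colors of the copy with the color of that arc. This preserves seriality. The network $G^I$ has polynomial size and $N=|C|^I$ colors, and all its paths have $N$ arcs. In the yes case, use the path of Property 6 in every copy.

In the no case, a path of $G^I$ induces a path $P_i$ in each $G^i$. Draw $\gamma_1,\dots,\gamma_I$ independently and uniformly from $C$. Let $Y_i$ count the arcs of $P_i$ with color $\gamma_1\cdots\gamma_i$, so that $Y_0=1$.

Condition on $\gamma_1,\dots,\gamma_i$ and suppose $Y_i=k$. Then $Y_{i+1}$ counts the occurrences of $\gamma_{i+1}$ on $k$ fixed paths of $G$. Its mean is $k$, and it is zero if $k=0$. If $1\le k\le K$, it differs from $k$ with probability at least $\eta$. For $k\ge1$ we have the identity

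$$\sqrt y=\sqrt k+\frac{y-k}{2\sqrt k}-\frac{(\sqrt y-\sqrt k)^2}{2\sqrt k}.$$

Substituting $y=Y_{i+1}$ and taking expectations gives

$$\mathbb E\sqrt{Y_{i+1}}\le\mathbb E\sqrt{Y_i}-\kappa\Pr(1\le Y_i\le K).$$

Summing these inequalities, we find $i<I$ with $\Pr(1\le Y_i\le K)\le1/(\kappa I)\le\varepsilon/2$. Since $\mathbb EY_i=1$, we also have $\Pr(Y_i>K)\le\varepsilon/2$. Thus the fraction of colors on the path is $\Pr(Y_I>0)\le\Pr(Y_i>0)\le\varepsilon$. □

## 5. From paths to shifts

We represent the use of an arc by a one-period gap between the end of an early shift and the start of a late one. Consider a serial network with nodes $0,\dots,\nu$, source 0 and sink $\nu$. Let $H_0,L$ be positive integers and $H=H_0+\nu$. A *wall* is a run of $L$ periods with $D_t=0$ and a common nominal level.

**Definition 8.** The *horizon of the network* consists of, in this order:

- walls $O_{-1},O_0,\dots,O_{\nu-1}$, with levels $H_0,H_0+1,\dots,H$;
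- one *block* of periods for each color, with a wall of level $H$ between consecutive blocks;
- walls $O'_1,\dots,O'_{\nu+1}$, with levels $H,H-1,\dots,H_0$.

The block of a color contains a *probe* period $t_a$ for each arc $a$ of that color, in arc order. Consecutive probes of a block are separated by a nonempty run of periods, called a *buffer*. The shifts are:

- one shift covering the whole horizon;
- for each arc $a=(p,p')$, an *early* shift from the start of $O_p$ to $t_a-1$, and a *late* shift from $t_a+1$ to the end of $O'_{p'}$;
- for each node $p\notin\{0,\nu\}$, a *bypass* shift from the start of $O_p$ to the end of $O'_p$.

The remaining data of the blocks are chosen in Section 6. Staffing is constant on each wall and on each buffer. For a period in a block, write $z_t=H-s_t$. A schedule is *regular* if its staffing equals the nominal level on all walls and $z_t\le0$ on all buffers.

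A regular schedule may have $z_t<0$ on buffers, so it need not describe a flow in the network. Seriality ensures that it nevertheless contains a path.

**Theorem 9.**

*(i) For every path $P$ there is a regular schedule, with at most $H_0+2\nu$ agents, such that $z_t=1$ at the probes of $P$ and $z_t=0$ in all other block periods.*

*(ii) For every regular schedule there is a path $P$ with $z_{t_a}=1$ for all $a\in P$.*

**Proof.** (i) Put $H_0$ agents on the shift covering the horizon. Put one agent on each early and late shift of $P$, and one on the bypass of each node outside $P$.

(ii) Let $x_a^-$ and $x_a^+$ be the numbers of agents on the early and late shifts of $a$. The wall levels force exactly one agent to start at $O_p$ for $0\le p<\nu$, and exactly one to finish at $O'_p$ for $0<p\le\nu$. Eliminating the bypasses gives

$$\sum_{a\text{ leaves }0}x_a^-=1,\qquad\sum_{a\text{ enters }p}x_a^+=\sum_{a\text{ leaves }p}x_a^-\le1\quad(0<p<\nu). \tag{2}$$

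Define the *surplus* of a set of arcs as the sum of $x_a^+-x_a^-$ over the set. Let $\tau_a$ be the surplus of the arcs that have the color of $a$ and do not come after $a$. Then

$$z_{t_a}=x_a^+-\tau_a,\qquad\tau_a\ge0. \tag{3}$$

The inequality holds because staffing in period $t_a+1$ is $H+\tau_a$. If $a$ is not the last arc of its color, that period lies in a buffer. If it is the last, the following wall forces $\tau_a=0$.

Call a part $G'$ *balanced* if each color has surplus zero both on the arcs of $G'$ and on the arcs preceding $G'$. Call it *active* if, in addition, the values $x_a^-$ sum to one over the arcs of $G'$ leaving its source. The whole network is active. We show by induction that every active part has a path whose probes all have $z=1$.

If $G'$ is a single arc $a$, then $x_a^+=x_a^-=1$ and $\tau_a=0$. The claim follows from (3).

If $G'$ is a parallel composition, its two parts share no color, so both are balanced. By integrality one of them is active.

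Finally, let $G'$ be the series composition of $G_1$ and $G_2$ at node $p$. Since $G'$ is balanced, the surplus in $G_1$ of any color present there equals some $\tau_a$, and is thus nonnegative. All arcs incident with an inner node of $G_1$ belong to $G_1$, as do all arcs entering $p$. By (2), the total surplus of $G_1$ is therefore

$$\sum_{a\text{ enters }p}x_a^+-1\le0 .$$

It follows that each color has surplus zero in $G_1$, and hence in $G_2$. It also follows that both sums at $p$ in (2) equal one. So $G_1$ and $G_2$ are active, and their paths can be concatenated. □

## 6. Lower bounds

We say that a ratio $\alpha$ is *NP-hard* if, given an instance and a value $V$, it is NP-hard to distinguish $\mathrm{OPT}\le V$ from $\mathrm{OPT}>\alpha V$.

Both reductions use Definition 8 with $c_j=1$, $w_t^o=1$ and $w_t^u>1$. Every shift has more than one period, so the wage per period is below both prices, as in the case study of [10]. On blocks we set $D_t=D$ and $\tilde b_t=H-d_t$. We take $H_0=2D$, which keeps all requirements nonnegative. The argument of $f_t$ in a block period is then

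$$\tilde b_t+\delta_t-s_t=z_t-(d_t-\delta_t). \tag{4}$$

### 6.1. Correlation alone

**Theorem 10.** *For $U_\Delta$, every constant ratio smaller than 2 is NP-hard. This holds for polynomially bounded data, time-independent prices and $\Delta(t)=1$ for all $t$.*

**Proof.** Fix $\varepsilon\in(0,1)$ and take a network from Theorem 7. Let $\Lambda$ be $2N+1$ times its number of arcs, and let $D=\lceil\Lambda/\varepsilon\rceil$.

Each block consists of a ramp of $D-1$ periods, a *plateau* of $\Lambda$ periods and a second ramp of $D-1$ periods. The probes lie on the plateau, and buffers have length $2N$. By (1), the values $d_t$ on a block are

$$1,2,\dots,D-1,\ D,\dots,D,\ D-1,\dots,1 .$$

Set $w^u_t=\omega:=2D(D+\Lambda-1)$, which is twice their sum, and $L=2N\omega$. The horizon and all data are polynomially bounded. Walls do not deviate, so the deviations on different blocks can be chosen independently.

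*Yes case.* Take the schedule of Theorem 9(i) for a path containing each color once. In each block, $z$ is one at a single probe $t^*$ and zero elsewhere.

If $\delta_{t^*}<D$, then (4) is never positive and the block costs at most $\sum_t2d_t=\omega$.

If $\delta_{t^*}=D$, then $\delta_t\ge D-|t-t^*|$. As $d_t$ equals $D$ minus the distance from $t$ to the plateau, we get $d_t-\delta_t\le\Lambda$ throughout the block. The block then costs at most

$$\omega+\Lambda(\Lambda+2D-2)\le(1+\Lambda/D)\,\omega\le(1+\varepsilon)\,\omega .$$

Wages are at most $2D+2\nu\le4D\le\varepsilon\omega$, because $\nu\le\Lambda\le D$, $\varepsilon D\ge2$ and $\omega\ge2D^2$. Thus $\mathrm{OPT}\le(1+2\varepsilon)N\omega$.

*No case.* A schedule that misses the level of a wall pays at least $L=2N\omega$. A schedule with $z_t\ge1$ on a buffer pays at least $2N\omega$ under $\boldsymbol\delta=\mathbf d$.

For a regular schedule, let $P$ be the path of Theorem 9(ii). Choose $\boldsymbol\delta=\mathbf d$ on the blocks whose colors occur on $P$. The $N$ probes of $P$ cost $N\omega$ in total.

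At least $(1-\varepsilon)N$ blocks remain. If such a block has a period with $z_t\ge1$, choose $\mathbf d$ on it. Otherwise choose $-\mathbf d$, which overstaffs each of its periods by at least $2d_t$. Either way the block costs at least $\omega$. Hence $\mathrm{OPT}\ge(2-\varepsilon)N\omega$.

The quotient $(2-\varepsilon)/(1+2\varepsilon)$ tends to 2 as $\varepsilon\to0$. □

### 6.2. Correlation and cardinality

**Theorem 11.** *For $U_{\Gamma\Delta}$ with fixed $\Gamma$ and polynomially bounded data, every constant ratio smaller than $k$ is NP-hard in each of the following cases:*

*(i) $\Gamma\ge3$ and $k=\lceil\Gamma/2\rceil$, even if $D_t,\Delta(t)\in\{0,1\}$;*

*(ii) $\Gamma\ge10$ and $k=\lfloor\sqrt{\Gamma/2-1}\rfloor$, even with time-independent prices and $\Delta(t)=1$ for all $t$.*

**Proof.** Apply Theorem 7 with parameter $1/k$. In the no case, every path has at least $k$ arcs of some color.

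Introduce a new color for every nonempty set of at most $k$ equally colored arcs. Replace each arc $a$ by a chain with one arc for each new color containing $a$. The resulting network is serial and has polynomial size. It has $N'$ colors, each on at most $k$ arcs. In the yes case some path repeats no color. In the no case every path has $k$ arcs of one color.

Apply Definition 8 to this network, with blocks of exactly $\Gamma$ periods and buffers of length $\ell$, as follows.

- In case (i), let $D=1$ and $\ell=1$. Put $\Delta(t)=0$ if $t-1$ and $t$ lie in the same block, and $\Delta(t)=1$ otherwise. Then $d_t=D$ on the whole block, and $\Gamma\ge2k-1$.
- In case (ii), let $D=\lfloor(\Gamma+2)/4\rfloor+1$, $\ell=k$ and $\Delta(t)=1$. On each block, $\mathbf d$ has two ramps and a plateau of $\Gamma-2(D-1)\ge\Gamma/2-1\ge k^2$ periods.

In both cases, probes and buffers occupy at most $k+(k-1)\ell$ periods, and we place them where $d_t=D$. Two facts hold.

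(a) The vector equal to $\mathbf d$ on one block and zero elsewhere belongs to $U_{\Gamma\Delta}$. This is because a block has $\Gamma$ periods. In particular, $\mathbf d$ is the same as for $U_\Delta$.

(b) No $\boldsymbol\delta\in U_{\Gamma\Delta}$ attains the value $D$ in two blocks. Doing so would take $2\Gamma$ nonzero entries in case (i), and at least $2(2D-1)>\Gamma$ in case (ii).

Fix $\varepsilon\in(0,1)$ and let

$$\omega=\lceil(2D\Gamma N'+2D+2\nu)/\varepsilon\rceil,\qquad L=k\omega .$$

Set $w^u_t=k\omega/\ell$ on buffers and $w_t^u=\omega$ elsewhere. In case (ii) these prices coincide.

*Yes case.* Use Theorem 9(i) for a path repeating no color. By (4), understaffing occurs only at a probe of the path where $\delta_t=D$. By (b) there is at most one such probe, so understaffing costs at most $\omega$. Overstaffing costs at most $2D\Gamma N'$, and wages are at most $2D+2\nu$. Hence $\mathrm{OPT}\le(1+\varepsilon)\omega$.

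*No case.* Missing the level of a wall costs at least $k\omega$. By (a), so does having $z_t\ge1$ on a buffer. For a regular schedule, Theorem 9(ii) gives a block with $k$ probes at which $z_t=1$, and (a) again forces cost at least $k\omega$. Thus $\mathrm{OPT}\ge k\omega$, and $\varepsilon$ is arbitrary. □

**Corollary 12.** *Unless P = NP, the following hold even for stationary instances with polynomially bounded data:*

1. *for $U_{\Gamma\Delta}$ with $\Gamma$ part of the input, no constant approximation ratio is attainable in polynomial time;*
2. *no relaxation solvable in polynomial time has a gap bounded by a constant smaller than 2 for $U_\Delta$, or by any constant for $U_{\Gamma\Delta}$ with $\Gamma$ part of the input.*

**Proof.** On these instances $Z$ can be evaluated in polynomial time [10, Theorems 8 and 9]. Such an algorithm or relaxation would therefore separate the two cases of Theorem 10, or those of Theorem 11(ii) for a large enough $\Gamma$. □

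## 7. The gap of the Benders relaxation

The reductions let $w^u/w^o$ grow with the instance. We now fix this ratio and measure the quality of the root bound.

**Theorem 13.** *Consider $U_\Delta$ with time-independent prices and $\rho=w^u/w^o\ge1$. Then $\mathrm{OPT}\le g(\rho)\,\mathrm{LP}$, where*

$$g(\rho)=\begin{cases}1+\dfrac{(\rho+1)^2}{8\rho}&1\le\rho\le3,\\[2mm]2-\dfrac1\rho&\rho\ge3 .\end{cases}$$

*For every rational $\rho\ge1$, equality holds on some instance with $\mathrm{LP}>0$.*

**Proof.** Scale all costs so that $w^o=1$ and $w^u=\rho$, and write $f$ for $f_t$.

*Upper bound.* Let $\mathbf x^*$ attain LP and let $\mathbf s^*=\mathbf{Ax}^*$. The polytope

$$\{\mathbf x:\ \lfloor\mathbf x^*\rfloor\le\mathbf x\le\lceil\mathbf x^*\rceil,\ \ \lfloor\mathbf s^*\rfloor\le\mathbf{Ax}\le\lceil\mathbf s^*\rceil\} \tag{5}$$

is integral, so it contains a random schedule $\mathbf x$ with mean $\mathbf x^*$. For all $t$, put $z_t=\tilde b_t+d_t-s_t$ and define $z_t^*$ likewise. Let $p_t$ be the fractional part of $z_t^*$, and let $T'=\{t:0<z_t^*<2d_t\}$.

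Period $t$ costs $f(z_t-(d_t-\delta_t))$, where $0\le d_t-\delta_t\le2d_t$. For $t\notin T'$, the same linear piece of $f$ applies to $z_t$ and $z_t^*$ under all deviations. The change in cost is then independent of $\boldsymbol\delta$ and has mean zero. For $t\in T'$, subadditivity bounds the change by $f(z_t-z_t^*)$, whose mean is $(\rho+1)p_t(1-p_t)$. Therefore

$$\mathrm{OPT}\le\mathbb EZ(\mathbf x)\le\mathrm{LP}+\sum_{t\in T'}(\rho+1)p_t(1-p_t).$$

The deviations $\mathbf d$ and $-\mathbf d$ give

$$\mathrm{LP}\ge\sum_{t\in T'}\rho z_t^*,\qquad \mathrm{LP}\ge\sum_{t\in T'}(2d_t-z_t^*).$$

It thus suffices to find $\alpha,\beta\ge0$ with $\alpha+\beta=g(\rho)-1$ and

$$(\rho+1)p_t(1-p_t)\le\alpha\rho z_t^*+\beta(2d_t-z_t^*),\qquad t\in T'. \tag{6}$$

Note that $d_t\ge1$ and $z_t^*\ge p_t$ on $T'$.

For $\rho\le3$, take $\beta=(\rho+1)/8$ and $\alpha=\beta/\rho$. The right side of (6) is $(\rho+1)d_t/4$, so (6) holds.

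For $\rho\ge3$, take $\beta=2/(\rho+1)$ and $\alpha=1-1/\rho-\beta$. Then $\alpha\rho-\beta=\rho-3\ge0$, and the right side of (6) is at least $(\rho-3)p_t+4/(\rho+1)$. This exceeds the left side by $(\rho+1)\big(p_t-\frac2{\rho+1}\big)^2\ge0$.

*Tightness.* Write $p=\min\{1/2,\,2/(\rho+1)\}=k/M$ with positive integers $k,M$. Let $\theta=2/(\rho+1)-p$, which lies in $[0,1/2]$, and choose a positive integer $B$ with $\theta B$ integer.

The horizon starts with a wall of level 1. It continues with $M+1$ walls of level $k+1$, alternating with $M$ blocks of $B$ periods. In each block $D_t=1$, and the nominal level is $k+1$ in $\theta B$ periods and $k$ in the others. Put $\Delta(t)=0$ between periods of the same block and $\Delta(t)=1$ elsewhere.

All shifts have cost zero. One covers the horizon. For each block, one shift runs from the start of the second wall to just before the block, and one runs from just after the block to the end of the horizon.

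A solution meets all wall levels exactly when the first shift has one agent, the two shifts of block $i$ have a common number $y_i\ge0$ of agents, and $\sum_iy_i=k$. Block $i$ then has staffing $k+1-y_i$ and worst-case cost $B\varphi(y_i)$. The function $\varphi$ is convex, and

$$\varphi(y)=\max\{\rho(y+\theta),\ 2-y-\theta\}\qquad(0\le y\le1).$$

The two pieces meet at $y=p$, with value $2\rho/(\rho+1)$. Hence $\mathrm{LP}\le MB\varphi(p)$.

For long enough walls, an optimal schedule meets all wall levels. By convexity it can be chosen with all $y_i\in\{0,1\}$, so

$$\frac{\mathrm{OPT}}{MB}=p\varphi(1)+(1-p)\varphi(0)=\varphi(p)+(\rho+1)p(1-p)=g(\rho)\,\varphi(p).$$

Together with the upper bound, this gives $\mathrm{LP}=MB\varphi(p)>0$ and equality. □

The case study of [10] uses $w^u=10$ and $w^o=5$, for which $g=25/16$. This gap already occurs with 37 periods and two shifts. Take the nominal levels $(1,1,1,1,1,2)$, then a wall of 25 periods at level 3, then $(2,1,1,1,1,1)$. Each group of six periods deviates by a common amount in $\{-1,0,1\}$. The shifts are $[1,31]$ and $[7,37]$, at zero cost. The point $(3/2,3/2)$ costs 80, whereas an optimal schedule, such as $(1,2)$, costs 125.

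The upper bound is constructive. On the integer points of (5), each $z_t$ takes at most two values, so our bound on $Z(\mathbf x)$ agrees with an affine function. Minimizing this function over (5) gives a schedule of cost at most $g(\rho)\,\mathrm{LP}$. For polynomially bounded data, $\mathbf x^*$ is computable in polynomial time [10, Corollary 10]. Since $g(\rho)<2$, Theorem 10 cannot hold with one fixed price ratio $\rho\ge1$ unless P = NP.

## 8. Conclusions

With polynomially bounded data, correlation leaves separation easy but makes the choice of integer shifts hard to approximate. Unless P = NP, the best polynomial-time ratio is exactly 2 for $U_\Delta$ and is linear in $\Gamma$ for $U_{\Gamma\Delta}$. The small root gaps observed in [10] are a feature of their instances: at the same prices, the optimum can exceed the root bound by 56.25%.

Three questions remain open. The constant in front of $\Gamma$ is only known to lie between 1/2 and 1. For stationary instances, our bounds for $U_{\Gamma\Delta}$ are of orders $\sqrt\Gamma$ and $\Gamma$. Finally, our reductions do not cover catalogs with a few shift lengths and free starting times, which are common in practice.
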